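# Arcwise Connectedness for Generalized Vector Equilibrium Problems with Nonconvex Images

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be a compact convex subset of a Banach space, and let $C$ be a closed, convex, pointed cone with nonempty interior in a normed space. Let $F$ be a continuous compact-valued mapping on $K\times K$ with $F(x,x)\subseteq C$, strictly natural quasi $C$-concave in the first variable and natural quasi $C$-convex in the second. Li and Wang proved that four solution sets of the associated equilibrium problem are arcwise connected if, in addition, every set $F(x,K)+C$ is convex. We show that this assumption can be removed, although linear scalarization may then miss solutions. The weakly efficient and the efficient solution sets are arcwise connected. So are the globally and Henig efficient solution sets if $C$ has a base, and the superefficient solution set if the base is bounded. Moreover, every $\varepsilon$-weakly efficient solution set with $\varepsilon>0$ is a retract of $K$, so the weakly efficient solution set is an $R_\delta$-set.

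**Keywords:** generalized vector equilibrium problem; arcwise connectedness; nonconvex image; natural quasi cone-convexity; retract

**MSC:** 49J40; 90C29; 54C15

## 1. Introduction

Given a nonempty set $K$ in a Banach space, a normed space $Y$ and a mapping $F:K\times K\to 2^Y$, the generalized vector equilibrium problem (GVEP) asks for $x\in K$ with
$$F(x,y)\cap(-\Omega)=\emptyset\quad\text{for all }y\in K.$$
Here $\Omega$ is built from an ordering cone $C$. Different choices give the weakly efficient, efficient and properly efficient solutions.

The connectedness of these solution sets is usually studied by linear scalarization. Gong [1,2] treated weakly and properly efficient solutions in this way. Gong and Yao [3] and Han and Huang [4] reached the efficient solutions by density arguments. Han and Huang [5] studied (GVEP) without monotonicity, and Chen et al. [6] considered approximate solutions. Nonlinear separation has been used for related problems, by Xu and Zhang [7] for strong solutions and by Jiménez [8] for set optimization.

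The closest work is that of Li and Wang [9]. Under natural quasi cone-convexity and strict natural quasi cone-concavity, they proved the arcwise connectedness of the weakly efficient, globally efficient, Henig efficient and superefficient solution sets. They left the efficient solution set open. Each of their theorems also assumes that
$$F(x,K)+C\ \text{ is convex for every }x\in K. \tag{1}$$
This makes every solution solve a linearly scalarized problem. When $F$ has nonconvex values, (1) does not follow from the other hypotheses.

We ask whether the solution sets remain arcwise connected without (1). There may then be solutions of all five kinds that no linear functional detects (Example 1). Nevertheless, the answer is yes, including for the efficient solution set (Theorem 1). The proof moves each solution, through solutions, to one that can be scalarized. It needs information that linear functionals do not see: the result fails if natural quasi cone-convexity is imposed only on the convex hulls of the values (Example 2).

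Section 2 collects the definitions and tools, and Section 3 proves arcwise connectedness. Section 4 shows, again without (1), that the approximate weakly efficient solution sets are retracts of $K$ (Theorem 2).

## 2. Preliminaries

Throughout, $K$ is a nonempty compact convex subset of a Banach space $X$, and $Y\ne\{0\}$ is a normed space with open unit ball $U_Y$. The cone $C\subseteq Y$ is closed, convex and pointed, with $\operatorname{int}C\neq\emptyset$ and dual cone $C^*$. We write $\operatorname{cone}(D)=\{\lambda z:\lambda\ge0,\ z\in D\}$ and $F(x,K)=\bigcup_{y\in K}F(x,y)$.

A base of $C$ is a convex set $B$ with $C=\operatorname{cone}(B)$ and $\delta_B:=\operatorname{dist}(0,B)>0$. For a fixed base and $0<r\le\delta_B/2$, put $C_r=\operatorname{cone}(B+rU_Y)$. This cone is convex and pointed, and $C\setminus\{0\}\subseteq\operatorname{int}C_r=C_r\setminus\{0\}$.

**Definition 1** ([2,9])**.** A point $x\in K$ is

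1. *weakly efficient* if $F(x,K)\cap(-\operatorname{int}C)=\emptyset$;
2. *efficient* if $F(x,K)\cap(-C\setminus\{0\})=\emptyset$;
3. *globally efficient* if $F(x,K)\cap(-P\setminus\{0\})=\emptyset$ for some convex pointed cone $P$ with $C\setminus\{0\}\subseteq\operatorname{int}P$;
4. *Henig efficient* if $F(x,K)\cap(-\operatorname{int}C_r)=\emptyset$ for some $r$;
5. *superefficient* if $\operatorname{cone}(F(x,K))\cap(U_Y-C)$ is bounded.

The corresponding sets are denoted by $W$, $E$, $G$, $H$ and $S$. Whenever $G$ or $H$ is mentioned, $C$ is assumed to have a base. Whenever $S$ is mentioned, the base is assumed to be bounded.

**Definition 2** ([9]; see also [10,11])**.** A mapping $M:K\to2^Y$ is

1. *natural quasi $C$-convex* if, for all $x_1,x_2\in K$ and $x\in[x_1,x_2]$, some $\gamma\in[0,1]$ satisfies
$$\gamma M(x_1)+(1-\gamma)M(x_2)\subseteq M(x)+C;$$
2. *strictly natural quasi $C$-concave* if, for all distinct $x_1,x_2\in K$ and $x\in(x_1,x_2)$, some $\gamma\in[0,1]$ satisfies
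$$M(x)\subseteq\gamma M(x_1)+(1-\gamma)M(x_2)+\operatorname{int}C.$$

Our hypotheses are those of [9], with (1) omitted:

- **(H1)** $F(x,x)\subseteq C$ for all $x\in K$.
- **(H2)** $F(\cdot,y)$ is strictly natural quasi $C$-concave for all $y\in K$.
- **(H3)** $F(x,\cdot)$ is natural quasi $C$-convex for all $x\in K$.
- **(H4)** $F$ is upper and lower semicontinuous on $K\times K$, with nonempty compact values.

By (H4), the set $F(K\times K)$ is compact and the mapping $(x,y)\mapsto F(x,y)+C$ has closed graph. For $f\in C^*\setminus\{0\}$, let
$$Q(f)=\{x\in K: f(z)\ge0\text{ for all }z\in F(x,K)\}.$$

**Lemma 1** ([9], Lemmas 5–8)**.** *Under (H1)–(H4), each $Q(f)$ is nonempty, closed and convex, and $Q$ is lower semicontinuous on $C^*\setminus\{0\}$ in the norm topology.*

**Lemma 2.**

(i) (Michael [12]) *A lower semicontinuous mapping from $[0,1]$ to the nonempty closed convex subsets of $X$ has a continuous selection. Its values at $0$ and $1$ can be prescribed in the corresponding sets.*

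(ii) (Kakutani–Fan [13]) *A mapping $T:K\to2^K$ with closed graph and nonempty convex values has a fixed point.*

The next lemma lets us treat the five solution sets together. Part (i) is standard (cf. [2,14]). We include its proof to show that (1) is not needed.

**Lemma 3.** *Assume (H4), and let $\Sigma$ be one of $W,E,G,H,S$.*

(i) *$H\subseteq G\subseteq E\subseteq W$, and $S=H$ if the base is bounded.*

(ii) *If $x_0\in\Sigma$, $x\in K$ and $F(x,K)\subseteq\operatorname{cone}(F(x_0,K))+C$, then $x\in\Sigma$.*

(iii) *There is $f_0\in C^*\setminus\{0\}$ such that $Q(f+sf_0)\subseteq\Sigma$ for all $f\in C^*$ and $s>0$.*

**Proof.** (i) The inclusions follow from the definitions. If $x\notin H$, then for every small $r$ the set $\operatorname{cone}(F(x,K))$ contains a point $-(b+ru)/r$ with $b\in B$ and $u\in U_Y$. This point lies in $U_Y-C$ and has norm at least $\delta_B/(2r)$, so $x\notin S$.

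Conversely, let $x\in H$ with parameter $r$, and let $z=u-\lambda b\in\operatorname{cone}(F(x,K))$ with $u\in U_Y$, $b\in B$ and $\lambda\geq0$. If $\lambda\ge1/r$, then $z=-\lambda(b-u/\lambda)\in-\operatorname{int}C_r$, which is impossible. Hence $\|z\|\le1+r^{-1}\sup_{b\in B}\|b\|$, and $x\in S$.

(ii) By (i), we may omit $S$. In each remaining case, the set $\Omega$ in Definition 1 satisfies $0\notin\Omega$, $\Omega+C\subseteq\Omega$ and $\lambda\Omega=\Omega$ for $\lambda>0$. So if $\lambda z+c\in-\Omega$ with $\lambda\ge0$ and $c\in C$, then $\lambda>0$ and $z\in-\Omega$. Thus any $\Omega$ that works for $x_0$ works for $x$.

(iii) Since $\operatorname{int}C\ne\emptyset$, we have $f+sf_0\neq0$ for any $f_0\in C^*\setminus\{0\}$. For $G,H,S$, choose $f_0\ge1$ on $B$ by separation. Then $f+sf_0$ is positive on $B+rU_Y$ for small $r$, so $Q(f+sf_0)\subseteq H$.

For $E$ and $W$, let $D=F(K\times K)\cap(-C\setminus\{0\})$. If $D$ is empty, any $f_0$ will do. Otherwise, each $z\in D$ lies outside $C$, so some norm-one element of $C^*$ is negative at $z$. As $D$ is a separable metric space, countably many such functionals $f_n$ suffice for all $z\in D$. They are all nonpositive on $D$, so $f_0=\sum_{n\ge1}2^{-n}f_n$ is negative on $D$. The same holds for $f+sf_0$, whence $Q(f+sf_0)\subseteq E$. $\square$

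## 3. Arcwise Connectedness

The lemmas of this section assume (H1)–(H4). We begin with the dependence of $F$ on its second variable. Fix $x\in K$, and write $M(y)=F(x,y)$ and $A(y)=M(y)+C$. Call $\gamma\in[0,1]$ *admissible* for $(y_1,y_2;y)$ if
$$\gamma A(y_1)+(1-\gamma)A(y_2)\subseteq A(y).$$
By (H3), such a $\gamma$ exists whenever $y\in[y_1,y_2]$. The next argument is of the kind used to compare natural quasi-convexity with convexlikeness (cf. [10,11]).

**Lemma 4.** *For $y_1,y_2\in K$ and $\lambda\in[0,1]$, there are $y\in[y_1,y_2]$ and $\alpha\ge\lambda\ge\beta$ such that both $\alpha$ and $\beta$ are admissible for $(y_1,y_2;y)$.*

**Proof.** Consider the points of $[y_1,y_2]$ having an admissible number $\ge\lambda$, and those having one $\le\lambda$. These two sets are closed because $A$ has closed graph. They cover the segment and contain $y_1$ and $y_2$, respectively. Hence they meet. $\square$

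**Lemma 5.** *If $A(p)$ is not convex and $A(q)\not\subseteq A(p)$, then $A(p)\subsetneq A(y)$ for some $y\in[p,q]$.*

**Proof.** Suppose not. Then $A$ is constant on the closed set $\{y\in[p,q]:A(p)\subseteq A(y)\}$, which does not contain $q$. Replace $p$ by the point of this set nearest to $q$, and identify $[p,q]$ with $[0,1]$. Then
$$A(0)\not\subseteq A(s)\quad\text{for }s>0. \tag{2}$$

*Step 1.* No $\gamma<1$ is admissible for $(0,1;0)$. Otherwise, for $z\in A(0)$ and $w\in A(1)$, induction gives $\gamma^kz+(1-\gamma^k)w\in A(0)$ for all $k\geq1$. In the limit $w\in A(0)$, contrary to $A(1)\not\subseteq A(0)$.

Let $\gamma_s$ be admissible for $(0,1;s)$, with $\gamma_0=1$. By (2), $\gamma_s<1$ for $s>0$. The preceding paragraph therefore gives
$$A(s)\not\subseteq A(0)\quad\text{for }s>0. \tag{3}$$
It also gives $\gamma_s\to1$ as $s\to0$, since every cluster point is admissible for $(0,1;0)$. Hence every $z\in A(0)$ is the limit, as $s\to0$, of the points $\gamma_sz+(1-\gamma_s)w\in A(s)$, where $w\in A(1)$ is fixed.

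*Step 2.* There is $\delta\in(0,\frac12)$ such that no $\gamma\in[\frac12-\delta,\frac12+\delta]$ is admissible for any triple of points of $[0,\delta]$. Otherwise, Step 1 and the closedness of the graph would give $\frac12A(0)+\frac12A(0)\subseteq A(0)$, and the closed set $A(0)$ would be convex.

*Step 3.* On $[0,\delta]$, define the continuous functions
$$a(s)=\max_{z\in M(0)}\operatorname{dist}(z,A(s)),\qquad b(s)=\max_{z\in M(\delta)}\operatorname{dist}(z,A(s)).$$
If $\gamma$ is admissible for $(s_1,s_2;s)$, then $a(s)\le\gamma a(s_1)+(1-\gamma)a(s_2)$, and likewise for $b$. We have $a(0)=b(\delta)=0$, while $a+b>0$ by (2) and (3).

Let $s_*$ minimize $a+b$. The rest of the argument is symmetric in $a$ and $b$, so assume $b(s_*)>0$. On the nonempty set $L=\{s:b(s)<b(s_*)\}$, minimality gives
$$0<\rho(s):=\frac{b(s_*)-b(s)}{a(s)-a(s_*)}\le1.$$
Given $s\in L$, apply Lemma 4 to $s_*$ and $s$ with $\lambda=\frac12$. By Step 2, we obtain $s'$ with admissible numbers $\alpha>\frac12+\delta$ and $\beta<\frac12-\delta$. Using $\alpha$ for $a$ and $\beta$ for $b$, we get
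$$a(s')-a(s_*)\le(\tfrac12-\delta)\bigl(a(s)-a(s_*)\bigr),\qquad b(s_*)-b(s')\ge(\tfrac12+\delta)\bigl(b(s_*)-b(s)\bigr).$$
Thus $s'\in L$ and $\rho(s')\ge\frac{1+2\delta}{1-2\delta}\rho(s)$. Iterating contradicts $\rho\le1$. $\square$

Now let $x$ vary, and define
$$N=\{x\in K:F(x,K)+C\text{ is not convex}\},\qquad J(x)=\{y\in K:F(x,K)\subseteq F(x,y)+C\}.$$

**Lemma 6.** *The set $N$ is open in $K$. The mapping $J$ has closed graph and convex values, and $J(x)\ne\emptyset$ for every $x\in\operatorname{cl}N$.*

**Proof.** Let $x_n\to x$ with $x_n\notin N$. By lower semicontinuity, any convex combination of points of $F(x,K)+C$ is a limit of points of $F(x_n,K)+C$. The compactness of $K$ and the closed graph of $F+C$ place this limit in $F(x,K)+C$. So $K\setminus N$ is closed.

Let $(x_n,y_n)\to(x,y)$ with $y_n\in J(x_n)$. Each $z\in F(x,K)$ is a limit of points of $F(x_n,K)\subseteq F(x_n,y_n)+C$, so $z\in F(x,y)+C$. Hence $J$ has closed graph. Its values are convex because (H3) implies
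$$A(y_1)\cap A(y_2)\subseteq A(y)\quad\text{for }y\in[y_1,y_2]. \tag{4}$$

Finally, fix $x\in N$. The sets $\{y':A(y)\subseteq A(y')\}$ are nonempty and compact. So every chain of values of $A$ has an upper bound, and by Zorn's lemma each value lies in a maximal one.

Suppose that all maximal values are convex. Take $z_i\in A(y_i)$ for $i=1,2$ and $\lambda\in[0,1]$. By Lemma 4, the point $\lambda z_1+(1-\lambda)z_2$ lies between two points of a single value, and hence in a maximal value. Then $F(x,K)+C$ is convex, a contradiction.

Thus some maximal value $A(p)$ is not convex, and Lemma 5 gives $p\in J(x)$. Nonemptiness extends to $\operatorname{cl}N$ because $J$ has compact graph. $\square$

**Lemma 7.** *Let $Z\subseteq K$ be compact and connected, let $x_0\in Z$, and let $O$ be open in $K$ with $Z\setminus\{x_0\}\subseteq O$. Then every $x_1\in Z$ is joined to $x_0$ by a path in $O\cup\{x_0\}$.*

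**Proof.** Assume $x_1\ne x_0$. For each integer $k$, cover the compact set $\{z\in Z:2^{-k-1}\le\|z-x_0\|\le2^{-k}\}$ by finitely many open balls of $K$. Choose them inside $O$, with centers $z$ in this set and radii less than $\|z-x_0\|/2$. Each ball of the resulting family meets only finitely many others, and every sequence of distinct balls converges to $x_0$.

Join two balls by an edge when they meet, and consider the graph component of a ball $V_1$ containing $x_1$. Suppose that it is finite, with union $V$. Then $x_0\notin\operatorname{cl}V$, so every point of $Z\cap\operatorname{cl}V$ lies in a ball meeting $V$, and hence in $V$. Thus $Z\cap V$ is a nonempty, proper, open and closed subset of $Z$, which is impossible.

By König's lemma, there are distinct balls $V_1,V_2,\dots$ and points $w_k\in V_k\cap V_{k+1}$. The balls are convex, so the polygonal line through $x_1,w_1,w_2,\dots$ lies in $O$ and converges to $x_0$. $\square$

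The following lemma is the main step. Its fixed point argument adapts Browder's continuation principle [15], with a Urysohn function used as in [16].

**Lemma 8.** *Every $x_0\in K$ is joined by a path in*
$$R(x_0)=\{x\in K:F(x,K)\subseteq\operatorname{cone}(F(x_0,K))+C\}$$
*to a point $x_1$ such that $F(x_1,K)\subseteq C$ or $F(x_1,K)+C$ is convex.*

**Proof.** *Case 1: some $x_1\in K$ satisfies $F(x_1,K)\subseteq C$.* Both $x_0$ and $x_1$ lie in $R(x_0)$. For $x$ strictly between them and $y\in K$, (H2) gives $F(x,y)\subseteq\gamma F(x_0,y)+C$ for some $\gamma\in[0,1]$. So $[x_0,x_1]\subseteq R(x_0)$.

*Case 2: there is no such point.* By (H1),
$$x\notin J(x)\quad\text{for all }x\in K. \tag{5}$$
We may assume $x_0\in N$. Put
$$Z=\{x\in\operatorname{cl}N:x\in[x_0,y]\text{ for some }y\in J(x)\},$$
$$O=\{x\in K:F(x,K)\subseteq\operatorname{cone}(F(x_0,K))+\operatorname{int}C\}.$$
By Lemma 6, $Z$ is compact and contains $x_0$. By (H4) and the compactness of $K$, the set $O\subseteq R(x_0)$ is open in $K$.

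Let $x\in Z\setminus\{x_0\}$, and take $y\in J(x)$ with $x\in[x_0,y]$. By (5), $x$ lies strictly between $x_0$ and $y$. Hence, for some $\gamma\in[0,1]$,
$$F(x,K)\subseteq F(x,y)+C\subseteq\gamma F(x_0,y)+(1-\gamma)F(y,y)+\operatorname{int}C\subseteq\gamma F(x_0,K)+\operatorname{int}C.$$
Thus $Z\setminus\{x_0\}\subseteq O$. By Lemma 7, it remains to show that the component of $x_0$ in $Z$ meets $K\setminus N$.

Suppose that it does not. In a compact metric space, each component is the intersection of the open and closed sets containing it. As $Z\setminus N$ is compact, some open and closed subset $Z_0$ of $Z$ satisfies $x_0\in Z_0\subseteq N$. Choose a continuous $\theta:K\to[0,1]$ equal to $1$ on $Z_0$ and to $0$ on $(Z\setminus Z_0)\cup(K\setminus N)$. Define
$$T(x)=\begin{cases}(1-\theta(x))x_0+\theta(x)J(x),&x\in N,\\ \{x_0\},&x\notin N.\end{cases}$$
By Lemma 6 and the boundedness of $K$, this mapping has closed graph and nonempty convex values. So it has a fixed point $x$.

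If $\theta(x)=0$, then $x=x_0$, contrary to $\theta(x_0)=1$. Hence $\theta(x)>0$, which gives $x\in N$, and then $x\in T(x)$ gives $x\in Z$. It follows that $x\in Z_0$ and $\theta(x)=1$. Therefore $x\in J(x)$, contradicting (5). $\square$

**Theorem 1.** *Assume (H1)–(H4). Then $W$ and $E$ are nonempty and arcwise connected. The same holds for $G$ and $H$ if $C$ has a base, and for $S$ if $C$ has a bounded base.*

**Proof.** Let $\Sigma$ be one of these sets. Take $f_0$ from Lemma 3(iii), and use Lemma 1 to fix $\bar x\in Q(f_0)\subseteq\Sigma$. Let $x_0\in\Sigma$. By Lemma 3(ii), the path given by Lemma 8 lies in $\Sigma$. Denote its endpoint by $x_1$.

We claim that $x_1\in Q(f)$ for some $f\in C^*\setminus\{0\}$. If $F(x_1,K)\subseteq C$, any $f$ will do. Otherwise, $F(x_1,K)+C$ is convex, and it misses $-\operatorname{int}C$ because $x_1\in W$. Separating these two sets gives $f$.

By Lemmas 1 and 2(i), there is a continuous $q:[0,1]\to K$ with
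$$q(0)=x_1,\qquad q(1)=\bar x,\qquad q(s)\in Q((1-s)f+sf_0).$$
Lemma 3(iii) gives $q(s)\in\Sigma$ for $s>0$. Thus every point of $\Sigma$ is joined to $\bar x$ by a path in $\Sigma$. A path connected metric space is arcwise connected. $\square$

In the two examples below, we use the fact that a compact set disjoint from $-C$ is disjoint from $-C_r$ for small $r$. So, for a cone with a bounded base, $F(x,K)\cap(-C)=\emptyset$ places $x$ in all five solution sets.

The first example shows that Theorem 1 covers problems for which linear scalarization fails.

**Example 1.** Let $K=[0,2]$, $C=\mathbb R^2_+$ and $F(x,y)=\{\varphi_s(x,y):s\in[0,1]\}$, where
$$\varphi_s(x,y)=(y-x)\,(x,\,x-1)+3\,(s,\,1-s)+(x-1)s(1-s)\,(1,1).$$
Conditions (H1) and (H4) are clear. Both coordinates are strictly concave in $x$, which gives (H2). For $x\le1$ they are jointly convex in $(y,s)$, and for $x\ge1$ they are nondecreasing in $y$. This gives (H3).

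For $x>3/2$ and $\lambda=x/(2x-1)$,
$$(1-\lambda)\varphi_0(x,0)+\lambda\varphi_1(x,0)=\Bigl(\frac3{2x-1}-x\Bigr)(x,\,x-1)\in-\operatorname{int}C.$$
So no $x>3/2$ belongs to any $Q(f)$.

On the other hand, the coordinates of $\varphi_s(\frac32,0)$ have sum $s(1-s)$, and the points for $s=0,1$ are $(-\frac94,\frac94)$ and $(\frac34,-\frac34)$. Hence $F(x,0)\cap(-C)=\emptyset$ at $x=3/2$, and therefore for nearby $x$. Since $F(x,K)\subseteq F(x,0)+C$ for $x\ge1$, every $x$ slightly larger than $3/2$ belongs to all five solution sets.

The second example shows that (H3) cannot be replaced by the same condition on the convex hulls $\operatorname{co}F(x,y)$.

**Example 2.** Let $C=\{(p,q)\in\mathbb R^2:q\ge|p|\}$ and $K=\{x\in\mathbb R^2:x_2\ge0,\ |x_1|+x_2\le1\}$, with the Euclidean norm. Let $F(x,y)$ consist of the points
$$\Bigl(3(y_1-x_1)+w,\ \ 12(y_2-x_2)+8+\tfrac18\bigl(\|y\|^2-\|x\|^2\bigr)\Bigr),\qquad w\in\{\pm8,\ \pm8(1-2x_2)\}.$$
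Each of these four functions is strictly $C$-concave in $x$, and (H1), (H2) and (H4) hold. The mapping $\operatorname{co}F$, obtained by letting $w$ range over $[-8,8]$, satisfies all of (H1)–(H4). It has the same sets $Q(f)$ as $F$, so the conclusions of Lemma 1 hold for $F$.

For $x=(0,0)$, every $(p,q)\in F(x,K)$ has $q\ge8$. For $x=(0,1)$, every such point has $|p|\ge5$ and $q\ge-33/8$. Thus both points belong to all five solution sets.

If $x_2=11/16$, the values $w=\pm3$ occur. Choose $y=(x_1\pm1,0)\in K$ and $w=\mp3$. The resulting point has $p=0$ and $q\le-1/8$, so $x\notin W$. Hence all five solution sets are disconnected.

## 4. Retractions onto the Approximate Solution Sets

Fix $e\in\operatorname{int}C$. For $\varepsilon\ge0$, the $\varepsilon$-weakly efficient solution set is
$$W_\varepsilon=\{x\in K:(F(x,K)+\varepsilon e)\cap(-\operatorname{int}C)=\emptyset\}.$$
In this section we assume (H1), (H2), (H4) and ordinary $C$-quasiconvexity:

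- **(H3′)** The set $\{y\in K:z\in F(x,y)+C\}$ is convex for all $x\in K$ and $z\in Y$.

By (4), condition (H3) implies (H3′).

We use the Gerstewitz function $\xi(z)=\min\{s\in\mathbb R:z\in se-C\}$ (see [17]). It is continuous and sublinear, $\xi(z+se)=\xi(z)+s$, and $\xi(z+c)>\xi(z)$ for $c\in\operatorname{int}C$. Also, $\xi(z)<0$ exactly when $z\in-\operatorname{int}C$. Put
$$g(x,y)=\min\xi(F(x,y)),\qquad v(x)=\min_{y\in K}g(x,y),\qquad I(x)=\{y\in K:g(x,y)=v(x)\}.$$
Then $g$ and $v$ are continuous, and $W_\varepsilon=\{v\ge-\varepsilon\}$. By (H3′), each $g(x,\cdot)$ is quasiconvex, so $I(x)$ is nonempty, compact and convex.

We shall increase $v$ by approximately following the dynamics $\dot x\in I(x)-x$. The idea comes from the best response dynamics for zero-sum games, as studied by Hofbauer and Sorin [18].

For $n\ge1$, the open sets $\{x:g(x,y)<v(x)+1/n\}$, $y\in K$, cover $K$. A finite partition of unity and quasiconvexity give a continuous $\sigma_n:K\to K$ with
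$$g(x,\sigma_n(x))<v(x)+1/n\quad\text{for all }x\in K. \tag{6}$$
Define a continuous $\Phi_n:K\times[0,\infty)\to K$ by $\Phi_n(x,0)=x$ and
$$\Phi_n(x,\tfrac kn+s)=\exp(-s)\,x_k+(1-\exp(-s))\,\sigma_n(x_k),\qquad x_k=\Phi_n(x,\tfrac kn),$$
for $k=0,1,\dots$ and $0\le s\le1/n$.

Each curve $\Phi_n(x,\cdot)$ is Lipschitz with constant $d=\operatorname{diam}K$. The $d$-Lipschitz curves in $K$ form a compact metrizable space under locally uniform convergence. In this space, let
$$\mathcal T=\bigcap_{m\ge1}\operatorname{cl}\{\Phi_n(x,\cdot):n\ge m,\ x\in K\}.$$
The set $\mathcal T$ is compact, and each of its neighborhoods contains all the curves $\Phi_n(x,\cdot)$ once $n$ is large.

**Lemma 9.** *If $p\in\mathcal T$, $0\le s<t$ and $v(p(t))<0$, then $v(p(s))<v(p(t))$.*

**Proof.** Write $x=p(t)$ and $v(x)=-a$. For $0<h\le t$, define $u_h$ by
$$x=\exp(-h)\,p(t-h)+(1-\exp(-h))\,u_h. \tag{7}$$
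For a curve $\Phi_n(x',\cdot)$ in place of $p$, the corresponding point is a convex combination of points $\sigma_n(\Phi_n(x',s'))$ with $t-h-1/n\le s'\le t$. Passing to the limit gives $u_h\in K$.

Let $\rho>0$. By (6) and compactness, there is $\delta>0$ such that $\operatorname{dist}(\sigma_n(x''),I(x))\le\rho$ whenever $\|x''-x\|\le\delta$ and $n$ is large. The set $\{u:\operatorname{dist}(u,I(x))\le\rho\}$ is closed and convex, so it contains $u_h$ when $dh<\delta$. Hence there are $y_h\in I(x)$ with $\|u_h-y_h\|\to0$ as $h\to0$.

The open set $-ae+\operatorname{int}C$ contains $C$. By (H1), (H4) and compactness,
$$F(u_h,y_h)\subseteq-ae+\operatorname{int}C\quad\text{for small }h.$$
In particular, $g(u_h,y_h)>-a=g(x,y_h)$, so $u_h\ne x$. By (7), $x$ lies strictly between $p(t-h)$ and $u_h$. Then (H2) gives $\gamma\in[0,1]$ with
$$F(x,y_h)\subseteq\gamma F(p(t-h),y_h)-(1-\gamma)ae+\operatorname{int}C.$$
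Applying $\xi$ at a minimizer in $F(x,y_h)$ yields
$$-a>\gamma\,v(p(t-h))-(1-\gamma)a.$$
Therefore $v(p(t-h))<v(p(t))$ for all small $h>0$.

Suppose now that $v(p(s))\ge v(p(t))$. By what was just proved, $v\circ p$ attains its minimum over $[s,t]$ at an interior point, where it is negative. The same argument at that point gives a smaller value, a contradiction. $\square$

**Lemma 10.** *For $\varepsilon,\tau>0$, there is $\kappa>0$ with the following property. For every $\eta>0$, some continuous $r:K\to K$ fixes $W_\varepsilon$ pointwise and satisfies*
$$\|r(x)-x\|\le d\tau,\qquad v(r(x))\ge\min\{-\varepsilon,\,v(x)+\kappa\}-\eta\qquad(x\in K).$$

**Proof.** By Lemma 9, the continuous function $p\mapsto v(p(\tau))-v(p(0))$ is positive on the compact set $\{p\in\mathcal T:v(p(\tau))\le-\varepsilon\}$. So there is $\kappa>0$ with
$$v(p(\tau))\ge\min\{-\varepsilon,\,v(p(0))+\kappa\}\quad\text{for all }p\in\mathcal T. \tag{8}$$

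Given $\eta$, choose $n$ so large that every $x\in K$ has a curve $p_x\in\mathcal T$ with
$$|v(\Phi_n(x,t))-v(p_x(t))|\le\eta/3\quad\text{for }0\le t\le\tau.$$
Let $\chi:K\to[0,1]$ be continuous, equal to $0$ on $W_\varepsilon$ and to $1$ where $v\le-\varepsilon-\eta/3$. Set $r(x)=\Phi_n(x,\tau\chi(x))$. This map fixes $W_\varepsilon$ and moves points by at most $d\tau$.

If $\chi(x)=1$, the bound on $v(r(x))$ follows from (8) applied to $p_x$. Otherwise, $v(p_x(0))>-\varepsilon-2\eta/3$. By Lemma 9, this lower bound holds along all of $p_x$, so $v(r(x))>-\varepsilon-\eta$. $\square$

Recall that an *$R_\delta$-set* is the intersection of a decreasing sequence of compact absolute retracts.

**Theorem 2.** *Assume (H1), (H2), (H3′) and (H4).*

(i) *For every $\varepsilon>0$, the set $W_\varepsilon$ is a retract of $K$.*

(ii) *The set $W$ is an $R_\delta$-set, and it is contractible in each of its neighborhoods in $K$.*

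(iii) *If $F(x,x)\subseteq\operatorname{int}C$ for all $x\in K$, then $W$ itself is a retract of $K$.*

**Proof.** (i) For $k\ge1$, let $\kappa_k$ be given by Lemma 10 with $\tau=2^{-k}$. These numbers may be decreased, so assume $\kappa_k\downarrow0$. Taking $\eta=\kappa_{k+1}$ gives a map $r_k$ that fixes $W_\varepsilon$, moves points by at most $2^{-k}d$, and satisfies
$$r_k(W_{\varepsilon+\kappa_k})\subseteq W_{\varepsilon+\kappa_{k+1}}.$$
Taking $\tau=1/2$ and $\eta=\kappa_1/2$ gives a map $r$ with
$$v(r(x))\ge\min\{-\varepsilon-\kappa_1/2,\ v(x)+\kappa_1/2\}.$$
Since $v$ is bounded below, some iterate $r_0$ of $r$ maps $K$ into $W_{\varepsilon+\kappa_1}$. The compositions $r_k\circ\cdots\circ r_1\circ r_0$ converge uniformly. Their limit is continuous, fixes $W_\varepsilon$, and takes values in $\bigcap_kW_{\varepsilon+\kappa_k}=W_\varepsilon$.

(ii) Retracts of $K$ are compact, contractible absolute retracts. We have $W=\bigcap_nW_{1/n}$, and every neighborhood of $W$ contains some $W_{1/n}$.

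(iii) The set $\bigcup_{x\in K}F(x,x)$ is compact, so $F-\varepsilon e$ satisfies (H1) for some $\varepsilon>0$. It also satisfies the other three hypotheses, and its $\varepsilon$-weakly efficient solution set is $W$. Apply (i). $\square$

## 5. Conclusions

The convexity of $F(x,K)+C$ can be removed from all three theorems of [9], and arcwise connectedness extends to the efficient solution set. Under the same hypotheses, $W$ is a decreasing intersection of retracts of $K$. We have proved that $W$ is itself a retract only when $F(x,x)\subseteq\operatorname{int}C$ for all $x$. Whether (H1)–(H4) alone make $W$ contractible is not settled here.
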